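# Causal Spectral Pruning: Compressing Depth and Width via the Joint Covariance of All Nodes and its Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral pruning narrows each layer of a network according to the degrees of freedom of that layer's covariance matrix. It cannot exploit redundancy between layers. We ask what the covariance matrix $\Sigma$ of *all* nodes says about the *total* number of nodes that must be kept. Two difficulties arise: a removed node must be reconstructed before later nodes are computed, and the reconstruction error feeds back into the kept nodes. We give a randomized one-pass method whose error obeys an exact energy identity under this feedback. Its error is governed by the degrees of freedom of $\Sigma$. Its size is governed by a larger quantity, the *causal degrees of freedom*, which is at most $\log\det(I+\Sigma/\lambda)$. For residual networks, neither bound depends explicitly on depth or width. For every network, the method is optimal up to constants among stable causal linear decoders. We also show that, for general Lipschitz activations, the log-determinant cannot be replaced by any function of the degrees of freedom, even if arbitrary rewiring and retraining are allowed.

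## 1 Introduction

Trained networks are often much larger than the functions they compute require, and node pruning is a standard way to shrink them. Suzuki et al. [2020] gave it a spectral theory. If a layer has $N_\ell(\lambda)$ degrees of freedom, then $O(N_\ell\log N_\ell)$ of its nodes suffice to reconstruct the others linearly at accuracy $\sqrt\lambda$.

Deep networks are also redundant along their depth. Neighboring residual blocks have similar representations, and whole blocks can often be removed [Gromov et al., 2025]. A layer-wise theory does not see this. If a thousand layers carry the same feature, it pays for that feature a thousand times, whereas the joint covariance of all nodes counts it once. It is therefore natural to ask whether a whole network can be pruned to the degrees of freedom of its joint covariance.

In this paper, we show that the answer is yes up to a logarithmic correction, and we identify the correction. It comes from causality: the nodes that best explain a removed node may be computed too late to replace it. Our contributions are the following.

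- We propose *causal spectral pruning* and bound the total size and output error of the pruned network, for any feedforward wiring and any 1-Lipschitz activation (Theorems 1 and 2).
- We prove that, for every network, a causal linear decoder of comparable accuracy with far fewer nodes must amplify perturbations exponentially (Theorem 3).
- We construct networks with bounded degrees of freedom for which every approximating network with the same activation needs order $\log\det(I+\Sigma/\lambda)$ nodes. The leading constant matches our upper bound in the limit of weak coupling (Theorem 4).

## 2 Whole-Network Compression Problem and its Algorithm

List all $m$ hidden nodes in an order in which they can be evaluated. The trained network is

$$
\phi(x)=\eta\big(W\phi(x)+Ux+b\big),\qquad f(x)=V\phi(x)+V_0x+b_0. \tag{1}
$$

Here $x\in\mathbb R^d$, the matrix $W\in\mathbb R^{m\times m}$ is strictly lower triangular, and $\eta:\mathbb R\to\mathbb R$ is 1-Lipschitz and acts coordinatewise. This covers plain, residual and densely connected networks.

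For inputs $x_1,\dots,x_n$, put $\|g\|_n^2=\frac1n\sum_i\|g(x_i)\|^2$ and $\Sigma=\frac1n\sum_i\phi(x_i)\phi(x_i)^\top$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$. Nodes that vanish on all the inputs are deleted beforehand.

A *causal decoder* is a lower triangular matrix $\Pi\in\mathbb R^{m\times m}$, possibly random. Let $J$ be the set of its nonzero columns. The pruned network is

$$
\psi(x)=\eta\big(W\Pi\psi(x)+Ux+b\big),\qquad f^\sharp(x)=V\Pi\psi(x)+V_0x+b_0. \tag{2}
$$

Only the coordinates $\psi_j$ with $j\in J$ are ever read. Thus $f^\sharp$ is a network of the form (1) with $|J|$ hidden nodes in total. It may have skip connections that $f$ did not have.

### 2.1 Algorithm Description

Fix $\lambda>0$ and an allowed amplification $\kappa>1$, and write $c=\kappa-1$. Factor $\Sigma/\lambda=HH^\top$, and let $h_j^\top$ be the rows of $H$.

**(i) Selection.** Start from $M_0=I$. For $j=1,\dots,m$, compute $s_j=h_j^\top M_{j-1}^{-1}h_j$, draw $\xi_j\in\{0,1\}$ with conditional mean $p_j$, and set $M_j=M_{j-1}+w_jh_jh_j^\top$. Node $j$ is kept if $\xi_j=1$. We consider two rules:

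$$
\text{independent rule:}\quad p_j=\frac{\kappa s_j}{c+\kappa s_j},\quad w_j=1;
$$

$$
\text{adaptive rule:}\quad p_j=\frac{s_j}{c+s_j},\quad w_j=\frac{\xi_j}{p_j}.
$$

**(ii) Decoding.** For $v\in\mathbb R^m$, start from $\theta_0=0$ and set

$$
\theta_j=\theta_{j-1}+\xi_j\frac{M_{j-1}^{-1}h_j}{s_j}\big(v_j-h_j^\top\theta_{j-1}\big),\qquad (\Pi v)_j=h_j^\top\theta_j. \tag{3}
$$

At a kept node, the state moves as little as possible in the metric $M_{j-1}$ so as to interpolate the observed value. At a removed node, the state supplies a prediction. The map $\Pi$ is a causal decoder with $J=\{j:\xi_j=1\}$. It can be computed from $\Sigma$ in $O(m^3)$ operations.

## 3 Compression Accuracy Analysis and its Optimality

The degrees of freedom and the information gain of $\Sigma$ are

$$
N(\lambda)=\operatorname{Tr}[\Sigma(\Sigma+\lambda I)^{-1}],\qquad \Gamma(\lambda)=\log\det(I+\Sigma/\lambda).
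$$

Let $\mathcal P$ be a partition of the nodes into consecutive blocks. For $S\in\mathcal P$, write $<S$ for the nodes preceding $S$, and define

$$
G_S=\lambda^{-1}\big[\Sigma_{S,S}-\Sigma_{S,<S}(\Sigma_{<S,<S}+\lambda I)^{-1}\Sigma_{<S,S}\big],
$$

$$
N^{\to}_{\mathcal P}(\lambda)=\sum_{S\in\mathcal P}\operatorname{Tr}[G_S(I+G_S)^{-1}].
$$

Each block is charged only for what ridge regression on the earlier blocks fails to explain. For the partition into single nodes we write $N^\to(\lambda)$ and call it the *causal degrees of freedom*. For every partition,

$$
N(\lambda)\le N^\to_{\mathcal P}(\lambda)\le\Gamma(\lambda)\le N(\lambda)\big(1+\log(1+\mu_1/\lambda)\big). \tag{4}
$$

### 3.1 Approximation Error Analysis

Expectations are over the coins $\xi_j$. A random vector $v$ is *predictable* if each $v_j$ is a function of $\xi_1,\dots,\xi_{j-1}$. The vector $\psi(x)$ in (2) depends on $\Pi$, but it is predictable.

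**Theorem 1 (Size, accuracy and stability of the decoder).**

*(a) Under either rule, for every predictable $v$,*

$$
\mathrm E\|\Pi v\|^2\le\kappa\,\mathrm E\|v\|^2,\qquad \mathrm E\|(I-\Pi)\phi\|_n^2\le4\kappa\lambda N(\lambda).
$$

*(b) Under the independent rule, for every deterministic matrix $Z$,*

$$
\mathrm E|J|\le\frac{\kappa}{\kappa-1}N^\to(\lambda),\qquad \mathrm E\|Z(I-\Pi)\phi\|_n^2\le(\kappa-1)\lambda\|Z\|_{\mathrm F}^2.
$$

*(c) Under the adaptive rule, $\mathrm E\,\kappa^{|J|}\le\det(I+\Sigma/\lambda)$. In particular, $\mathrm E|J|\le\Gamma(\lambda)/\log\kappa$.*

The proofs of (4) and Theorem 1 are in Appendix A. To pass to the network output, we need a measure of its sensitivity.

**Assumption 1.** $D$ is a diagonal matrix with $1\ge D_1\ge\dots\ge D_m>0$ and $\|DWD^{-1}\|_{\mathrm{op}}\le\gamma<1$. We put $R=\|VD^{-1}\|_{\mathrm{op}}$.

Since $W$ is strictly lower triangular, such a $D$ exists for every network and every $\gamma\in(0,1)$. The number $R$ plays the role of the usual product of layer norms.

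**Theorem 2 (Compression error of the whole network).** *Suppose Assumption 1 holds and $1<\kappa<\gamma^{-2}$. Under either rule,*

$$
\big(\mathrm E\|f-f^\sharp\|_n^2\big)^{1/2}\le\frac{2R\sqrt{\kappa\lambda N(\lambda)}}{1-\gamma\sqrt\kappa}. \tag{5}
$$

*Under the independent rule, we also have*

$$
\big(\mathrm E\|f-f^\sharp\|_n^2\big)^{1/2}\le\sqrt{(\kappa-1)\lambda}\left(\|V\|_{\mathrm F}+\frac{R\sqrt\kappa\,\|DW\|_{\mathrm F}}{1-\gamma\sqrt\kappa}\right). \tag{6}
$$

By Markov's inequality, a single run meets twice the size bound and twice the error bound with probability at least $1/4$.

The freedom to take $\kappa$ close to one matters for residual networks. Consider

$$
u_0=x,\qquad \phi^{(\ell)}=\eta(A_\ell u_{\ell-1}+b_\ell),\qquad u_\ell=u_{\ell-1}+B_\ell\phi^{(\ell)},\qquad f=u_L.
$$

**Corollary 1 (Residual networks).** *Suppose $\|A_\ell\|_{\mathrm{op}},\|B_\ell\|_{\mathrm{op}}\le\sqrt{t_\ell}$ and $\sum_\ell t_\ell\le T$, where $T\ge1$. The independent rule with $\sqrt\kappa=1+1/T$ satisfies*

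$$
\mathrm E|J|\le2T\,N^\to(\lambda),\qquad \big(\mathrm E\|f-f^\sharp\|_n^2\big)^{1/2}\le C\,Te^{T}\sqrt{\lambda\min\{d,N(\lambda)\}},
$$

*where $C$ is a universal constant.*

Theorem 2 and Corollary 1 are proved in Appendix B. The number of blocks and their widths do not appear. The factor $e^T$ is the standard Lipschitz bound of the unpruned network, so pruning does not increase the exponent.

### 3.2 Lower Bound Analysis

We first compare with other decoders on the same network. A random matrix $\Pi$ has *gain at most $\kappa$* if $\mathrm E\|\Pi v\|^2\le\kappa\|v\|^2$ for all deterministic $v$. Its *loss* is $\mathcal E=\mathrm E\|(I-\Pi)\phi\|_n^2$, and its *size* is $k=\mathrm E|J|$.

**Theorem 3 (Lower bound for every network).** *Let $\Pi$ be block lower triangular with respect to $\mathcal P$, with gain at most $\kappa\ge1$. Then, for every $\lambda>0$,*

$$
N^\to_{\mathcal P}(\lambda)\le2k(2+\log\kappa)+2\mathcal E/\lambda. \tag{7}
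$$

The proof is in Appendix C. The theorem has three consequences.

First, our method is optimal up to constants on every network. Suppose some causal decoder has size $k>0$, loss $\mathcal E>0$ and gain at most $\kappa'\ge1$. Put $k'=k(2+\log\kappa')$ and $\lambda=\mathcal E/k'$. Then (7) gives $N^\to(\lambda)\le4k'$. The independent rule with $\kappa=2$ therefore has size at most $8k'$ and loss at most $32\mathcal E$.

Second, smaller decoders are unstable. A causal decoder with loss at most $\lambda N^\to(\lambda)/4$ must have $\kappa\ge\exp\big(N^\to(\lambda)/(4k)-2\big)$.

Third, access to all kept nodes of the current layer does not help when the layers are individually weak. If $\mathcal P$ is the partition into layers and $\|\Sigma_{S,S}\|_{\mathrm{op}}\le\lambda$ for all $S$, then $G_S\preceq I$. Hence $N^\to_{\mathcal P}\ge\Gamma/2\ge N^\to/2$. For general layers, the two quantities differ by at most the logarithmic factor in (4).

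The factor $1/(\kappa-1)$ in Theorem 1 is also necessary. For $\Sigma=\mathbf 1\mathbf 1^\top$ we have $N(1)\le1$ and $N^\to(1)\le\log(m+1)$, and the following bound applies.

**Proposition 1.** *Let $\Sigma=\mathbf 1\mathbf 1^\top$, $0<c\le1$ and $\mathcal E_0\ge1$. A causal decoder with gain at most $1+c$ and loss at most $\mathcal E_0$ has size at least*

$$
\frac18\left\lfloor\frac1{17c}\log\frac{c^2m}{5\mathcal E_0}\right\rfloor .
$$

These bounds concern linear reconstruction of hidden nodes. A compressed network only has to reproduce the output, and it could be rewired and retrained. The next theorem covers that case.

**Theorem 4 (Lower bound against all networks).** *Fix $0<\gamma\le1/2$ and integers $r\ge1$, $q\ge2$. For every sufficiently large $L$, there are a piecewise linear 1-Lipschitz activation, a finite set of inputs, and a network $f$ with $L$ hidden layers of width $r$ such that*

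$$
\|W\|_{\mathrm{op}}=\gamma,\qquad\|V\|_{\mathrm{op}}=1,\qquad N(1)\le2r,\qquad\Gamma(1)\le r\log(eL),
$$

*and the following holds. Every network $f'$ of the form (1) with the same activation, arbitrary real parameters, and*

$$
k\le\Big(1-\frac1q\Big)^3\frac{r\log L}{2\log(4q/\gamma)}-2r \tag{8}
$$

*hidden nodes satisfies $\|f-f'\|_n\ge\frac12\sqrt{r/q}\;L^{1/(2q)}$.*

The proof is in Appendix D. As $L\to\infty$, the degrees of freedom stay bounded, while the size needed for bounded error diverges. Thus no function of $N(\lambda)$ and $\gamma$ can bound the size in Theorem 2.

On the same networks, the adaptive rule with $D=I$ and any fixed $\kappa\in(1,\gamma^{-2})$ has error $O(\sqrt r)$ and size at most $r\log(eL)/\log\kappa$. As $L\to\infty$ and then $\kappa\uparrow\gamma^{-2}$, the ratio of (8) to this size bound tends to

$$
(1-1/q)^3\,\frac{\log(1/\gamma)}{\log(4q/\gamma)}.
$$

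For $q=2$, this is at least $1/32$. It tends to one as $\gamma\to0$ with $q=\lceil\log(1/\gamma)\rceil$.

### 3.3 Generalization Error Analysis

A standard capacity argument turns these results into a bias–variance bound. Let $\Psi$ and $\hat\Psi$ be the population and empirical risks of a $\rho$-Lipschitz loss with values in $[0,1]$. Let $[\![\cdot]\!]$ denote truncation to $[-B,B]$.

**Corollary 2.** *Let $\eta$ be the ReLU, let the output be scalar, and let the data be i.i.d. For $t>0$, with probability at least $1-e^{-t}$, every $f$ and every pruned network with at most $k$ nodes satisfy, for all $k\ge1$,*

$$
\Psi([\![f^\sharp]\!])\le\hat\Psi([\![f]\!])+\rho\|f-f^\sharp\|_n+C\rho B\sqrt{\frac{k^2(k+d)}n}+C\sqrt{\frac{t+\log(2k)}n}.
$$

The proof is in Appendix B. The degrees of freedom control the bias, and the causal degrees of freedom control the variance.

## 4 Relation to Existing Work

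The closest work is Suzuki et al. [2020]. From it we take linear reconstruction of removed nodes and the use of the degrees of freedom, which it connects to Bach [2017]. Later guarantees use interpolative decompositions [Chee et al., 2022], weak submodularity [El Halabi et al., 2022], or derivative matching for analytic activations [Wang et al., 2026]. These reconstruct each layer from its own nodes and preserve the depth. Jacot [2025] bounds the circuit size needed to approximate a residual network through a parameter norm, with polynomial dependence on the accuracy. We know of no earlier pruning bound, upper or lower, in terms of the joint spectrum.

The quantities $N^\to$ and $\Gamma$ are not new. The first is the sum of the online ridge leverage scores of Cohen et al. [2016], studied as an online effective dimension by Calandriello et al. [2017]. Comparisons such as (4) appear in that literature. The second is, up to a factor of two, the information gain of Srinivas et al. [2010]. Our selection rules are variants of online leverage sampling, which Chen et al. [2022] apply to active regression. The new requirements here are that every omitted value be predicted immediately and that later values react to the prediction errors.

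Update (3) is a Kaczmarz step in a changing metric. Its analysis is inspired by the energy arguments for adaptive filters of Hassibi et al. [1996]. What we add is a choice of probabilities that makes the energy balance exact under subsampling.

The appearance of mutual information in causal estimation goes back to Duncan [1970]. Theorem 3 is similar in spirit to the accuracy–stability tradeoff for equispaced samples of Platte et al. [2011]. Theorem 4 combines the classical idea of oracle lower bounds for contractions [Sikorski, 2001] with sign-pattern counting as in Goldberg and Jerrum [1995].

## 5 Examples

We evaluate Corollary 1 with $T$ and $d$ fixed.

**Polynomial eigenvalue decay.** If $\mu_j\le aj^{-\beta}$ with $\beta>1$, then

$$
\Gamma(\lambda)\le\int_0^\infty\log(1+au^{-\beta}/\lambda)\,du=O(\lambda^{-1/\beta}).
$$

Hence $k$ nodes in the entire network give error $O(k^{-\beta/2})$. The bound on $\Gamma$ has the same order as the usual bound on $N$, so causality costs only a constant here.

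**Features that are smooth in depth.** Suppose $\phi^{(\ell)}(x)=L^{-1/2}g(\ell/L,x)\in\mathbb R^w$. Suppose also that, for every $i\ge0$, the function $g(\cdot,x)$ is uniformly within $Ce^{-ai}$ of a polynomial of degree less than $i$. This holds for uniformly bounded analytic functions on a fixed complex neighborhood of $[0,1]$.

Then $\sum_{j>wi}\mu_j\le C^2e^{-2ai}$, so $\Gamma(\lambda)=O(w\log^2(1/\lambda))$. Error $\epsilon$ is reached with $O(w\log^2(1/\epsilon))$ nodes, however large $L$ is. By contrast, a layer-wise decoder that keeps fewer than $L/2$ nodes must return zero on half of the layers.

## 6 Conclusion

The joint covariance of all nodes controls how far depth and width can be pruned together. The degrees of freedom govern the error, and their causal counterpart governs the size.

Two limitations remain. The sensitivity $R$ is a worst-case quantity and may be large for trained networks. Also, Theorem 4 uses an activation constructed for the given parameters. For the ReLU, we prove optimality among stable linear decoders, but not among arbitrary networks.

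# Appendix

We write $\|a\|_M^2=a^\top Ma$. For a random function $g$, we write $\|g\|_{\mathrm E}=(\mathrm E\|g\|_n^2)^{1/2}$.

## A Proof of Theorem 1

### A.1 Preparation of lemmas

**Proof of (4).** Let $M_{<S}=I+H_{<S}^\top H_{<S}$ and $M_{\le S}=M_{<S}+H_S^\top H_S$, where subscripts select rows of $H$. The Woodbury and determinant identities give

$$
G_S=H_SM_{<S}^{-1}H_S^\top,\qquad G_S(I+G_S)^{-1}=H_SM_{\le S}^{-1}H_S^\top,\qquad \sum_S\log\det(I+G_S)=\Gamma. \tag{9}
$$

The first inequality in (4) follows from $M_{\le S}\preceq I+H^\top H$. The other two follow by applying

$$
\frac u{1+u}\le\log(1+u)\le\frac u{1+u}\big(1+\log(1+u)\big)\qquad(u\ge0)
$$

to the eigenvalues of $G_S$ and of $\Sigma/\lambda$, respectively. ∎

**Lemma 1 (Energy identity).** *Under either rule, for every predictable $v$, deterministic $\theta$ and $t\le m$,*

$$
\mathrm E\Big[\sum_{j\le t}\big((\Pi v)_j-h_j^\top\theta\big)^2+c\|\theta_t-\theta\|_{M_t}^2\Big]=\kappa\,\mathrm E\sum_{j\le t}(v_j-h_j^\top\theta)^2+c\|\theta\|^2 .
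$$

*Proof.* The identity holds for $t=0$. Condition on $\xi_1,\dots,\xi_{j-1}$. This fixes $s=s_j$, $p=p_j$, and

$$
y=h_j^\top(\theta_{j-1}-\theta),\qquad u=v_j-h_j^\top\theta .
$$

Let $w^0$ and $w^1$ be the values of $w_j$ when $\xi_j=0$ and $\xi_j=1$. Direct substitution shows that both rules satisfy

$$
pc/s=(1-p)(1+cw^0),\qquad (1-p)w^0+pw^1=1. \tag{10}
$$

If $\xi_j=0$, the expression in brackets increases by $(1+cw^0)y^2$ at step $j$.

If $\xi_j=1$, then (3) gives $h_j^\top(\theta_j-\theta)=u$ and

$$
\|\theta_j-\theta\|^2_{M_{j-1}}-\|\theta_{j-1}-\theta\|^2_{M_{j-1}}=\frac{2y(u-y)+(u-y)^2}s=\frac{u^2-y^2}s .
$$

The increment is then $(1+cw^1)u^2+c(u^2-y^2)/s$.

By (10), the terms in $y^2$ cancel in the conditional mean. What remains is

$$
\big[p(1+cw^1)+(1-p)(1+cw^0)\big]u^2=\kappa u^2 .
$$

Summing over $j\le t$ proves the lemma. ∎

**Lemma 2 (Adjoint bound).** *Under the independent rule, $\mathrm E\|H^\top(I-\Pi)^\top z\|^2\le c\|z\|^2$ for every deterministic $z$.*

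*Proof.* Here the matrices $P_j=M_j^{-1}$ are deterministic and the coins are independent. Put $Q_j=I-\xi_jP_{j-1}h_jh_j^\top/s_j$. For $v=H\theta$, recursion (3) gives $\theta-\theta_j=Q_j\cdots Q_1\theta$. Hence $H^\top(I-\Pi)^\top z=a_0$, where

$$
a_m=0,\qquad a_{j-1}=Q_j^\top(a_j+z_jh_j).
$$

The vector $a_j$ depends only on $\xi_{j+1},\dots,\xi_m$. Condition on these coins, and write $s=s_j$, $p=p_j$ and $y=h_j^\top P_{j-1}a_j$. The Sherman–Morrison formula and the definition of $Q_j$ give

$$
\|a_j\|_{P_j}^2=\|a_j\|_{P_{j-1}}^2-\frac{y^2}{1+s},
$$

$$
\|a_{j-1}\|_{P_{j-1}}^2=\|a_j\|_{P_{j-1}}^2-\frac{y^2}s+(1-\xi_j)\frac{(y+z_js)^2}s .
$$

The conditional mean of $\|a_{j-1}\|_{P_{j-1}}^2-\|a_j\|_{P_j}^2$ is therefore

$$
\frac{1-p}s(y+z_js)^2-\frac{y^2}{s(1+s)}. \tag{11}
$$

By the Cauchy–Schwarz inequality,

$$
(y+z_js)^2\le\Big(\frac{y^2}{s(1+s)}+cz_j^2\Big)\Big(s(1+s)+\frac{s^2}c\Big).
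$$

The last factor equals $s/(1-p)$, so (11) is at most $cz_j^2$. Sum over $j$ and use $P_0=I$. ∎

### A.2 Proof of the theorem

**(a)** The stability bound is Lemma 1 with $\theta=0$ and $t=m$.

For the loss, let $\theta(x)$ minimize $\|\phi(x)-H\theta\|^2+\|\theta\|^2$. The minimum is $\phi(x)^\top(I+HH^\top)^{-1}\phi(x)$, whose empirical mean is $\lambda N$. In particular, $\|\phi-H\theta\|_n^2\le\lambda N$. Applying Lemma 1 at each input gives $\|\Pi\phi-H\theta\|_{\mathrm E}^2\le\kappa\lambda N$. Thus

$$
\|(I-\Pi)\phi\|_{\mathrm E}\le(1+\sqrt\kappa)\sqrt{\lambda N}\le2\sqrt{\kappa\lambda N}.
$$

**(b)** By (9), $N^\to=\sum_js_j/(1+s_j)$. The size bound follows from $p_j\le\frac\kappa c\cdot\frac{s_j}{1+s_j}$. For the second bound, apply Lemma 2 to each row $z^\top$ of $Z$, using

$$
\|z^\top(I-\Pi)\phi\|_n^2=\lambda\|H^\top(I-\Pi)^\top z\|^2 .
$$

**(c)** Let $X_j=\det(M_j+\sum_{i>j}h_ih_i^\top)$. Given the earlier coins, $X_j$ is affine in $w_j$, and $w_j$ has mean one. So $(X_j)$ is a martingale, with $X_0=\det(I+\Sigma/\lambda)$. Moreover,

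$$
X_m=\prod_{j\in J}(1+s_j/p_j)=\prod_{j\in J}(\kappa+s_j)\ge\kappa^{|J|}.
$$

This proves the first claim, and Jensen's inequality gives the second. ∎

## B Proof of Theorem 2 and its Corollaries

**Proof of Theorem 2.** Put $D_{m+1}=0$. For every vector $a$,

$$
\|Da\|^2=\sum_t(D_t^2-D_{t+1}^2)\sum_{j\le t}a_j^2,
$$

and the coefficients are nonnegative. Lemma 1 with $\theta=0$ holds for every $t$, so $\mathrm E\|D\Pi v\|^2\le\kappa\,\mathrm E\|Dv\|^2$ for predictable $v$.

Let $\delta=\psi-\phi$. Row $i$ of $\Pi$ depends only on $\xi_1,\dots,\xi_i$, and $W$ is strictly lower triangular. By induction on the nodes, $\delta(x)$ is predictable for every $x$. We have

$$
\Pi\psi-\phi=\Pi\delta-(I-\Pi)\phi,\qquad |\delta_j|\le\big|\big(W(\Pi\psi-\phi)\big)_j\big|,
$$

where the inequality uses that $\eta$ is 1-Lipschitz. Consequently,

$$
\|D\delta\|_{\mathrm E}\le\gamma\sqrt\kappa\,\|D\delta\|_{\mathrm E}+\|DW(I-\Pi)\phi\|_{\mathrm E}.
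$$

All terms are finite, since there are finitely many coins and inputs. Solving for $\|D\delta\|_{\mathrm E}$ and using $f^\sharp-f=V(\Pi\psi-\phi)$ gives

$$
\|f-f^\sharp\|_{\mathrm E}\le\|V(I-\Pi)\phi\|_{\mathrm E}+\frac{R\sqrt\kappa}{1-\gamma\sqrt\kappa}\|DW(I-\Pi)\phi\|_{\mathrm E}.
$$

Theorem 1(b) now gives (6). Since $D\preceq I$, we have $\|V\|_{\mathrm{op}}\le R$ and $\|DW\|_{\mathrm{op}}\le\gamma$. Theorem 1(a) then gives (5). ∎

**Proof of Corollary 1.** The blocks of $W$ are $A_\ell B_i$ for $i<\ell$, and $V=[B_1,\dots,B_L]$. Place consecutive intervals of lengths $t_\ell$ in $[0,T]$, and let $\tau_\ell$ be their midpoints. Put $\beta=1+2/T$, and let $D$ equal $e^{-\beta\tau_\ell}$ on layer $\ell$.

The midpoint rule underestimates the integral of a convex function. Hence

$$
\sum_{i<\ell}t_ie^{-\beta(\tau_\ell-\tau_i)}\le\frac1\beta,\qquad \sum_{\ell>i}t_\ell e^{-\beta(\tau_\ell-\tau_i)}\le\frac1\beta .
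$$

Block $(\ell,i)$ of $DWD^{-1}$ has norm at most $\sqrt{t_\ell t_i}\,e^{-\beta(\tau_\ell-\tau_i)}$. The Schur test with weights $\sqrt{t_\ell}$ gives Assumption 1 with $\gamma=1/\beta$.

Every block has rank at most $d$, so the same integral comparison gives

$$
R^2\le\sum_\ell t_\ell e^{2\beta\tau_\ell}\le e^{2T+4},\qquad\|DW\|_{\mathrm F}^2\le\|DWD^{-1}\|_{\mathrm F}^2\le dT,\qquad\|V\|_{\mathrm F}^2\le dT.
$$

Finally, $(1-\gamma\sqrt\kappa)^{-1}=T+2$, $\kappa-1\le3/T$ and $\kappa/(\kappa-1)\le2T$. Substitute these into Theorem 1(b), (5) and (6). ∎

**Proof of Corollary 2.** ReLU networks with $P$ parameters and $k$ units have pseudodimension $O(Pk)$ [Bartlett et al., 2019]. Here $P=O(k(k+d))$. By the covering bound for classes of finite pseudodimension and Dudley's integral, the truncated class has Rademacher complexity $O(B\sqrt{k^2(k+d)/n})$. Apply the contraction and bounded-difference inequalities with failure probability $e^{-t}/(2k^2)$, and take a union bound over $k$. The empirical risks of $[\![f]\!]$ and $[\![f^\sharp]\!]$ differ by at most $\rho\|f-f^\sharp\|_n$. ∎

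## C Proof of Theorem 3 and Proposition 1

**Proof of Theorem 3.** Let $p_j=\Pr(j\in J)$, and let $\pi_j$ be column $j$ of $\Pi$. Fix a realization of $\Pi$. Almost surely, $p_j>0$ for all $j\in J$.

Take independent standard Gaussian vectors $\theta,g,g'$, and define

$$
Y=H\theta+g,\qquad Y_j'=p_j^{-1/2}h_j^\top\theta+g_j'\quad(j\in J).
$$

Write $\mathrm{ld}(\cdot\mid\cdot)$ for the log-determinant of a conditional covariance. For jointly Gaussian vectors it obeys the chain rule, and it does not increase under further conditioning. We have $\mathrm{ld}(Y)=\Gamma$ and $\mathrm{Cov}(Y'\mid Y)\succeq I$. Therefore

$$
\Gamma\le\mathrm{ld}(Y,Y')\le\sum_S\mathrm{ld}(Y_S'\mid Y_{<S})+\sum_S\mathrm{ld}(Y_S\mid Y_{<S},Y'_{\le S}). \tag{12}
$$

**Evaluation of the first sum.** We have $\mathrm{Cov}(H_S\theta\mid Y_{<S})=G_S$. Let $\Lambda$ be diagonal on $S$, with entries $1/p_j$ on $J\cap S$ and zero elsewhere. Put $K=G_S(I+G_S)^{-1}$ and $X=K^{1/2}\Lambda K^{1/2}$. Then

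$$
\mathrm{ld}(Y'_S\mid Y_{<S})=\log\det(I+G_S^{1/2}\Lambda G_S^{1/2})=\log\det(I+G_S)+\log\det(I+X-K).
$$

By concavity of $\log\det$,

$$
\log\det(I+X-K)\le\log\det(I+X)-\operatorname{Tr}K+\operatorname{Tr}[X(I+X)^{-1}K].
$$

The last trace is at most $|J\cap S|$, because $K\preceq I$ and $\operatorname{rank}X\le|J\cap S|$.

Write $\sigma_j=K_{jj}$ for $j\in S$. Over all blocks, $\sum_j\sigma_j=N^\to_{\mathcal P}$. Hadamard's inequality gives

$$
\log\det(I+X)=\log\det(I+\Lambda^{1/2}K\Lambda^{1/2})\le\sum_{j\in J\cap S}\log(1+\sigma_j/p_j).
$$

By (9), the first sum in (12) is thus at most

$$
\Gamma-N^\to_{\mathcal P}+|J|+\sum_{j\in J}\log(1+\sigma_j/p_j).
$$

**Evaluation of the second sum.** Define

$$
Z=Y-\sum_{j\in J}\sqrt{p_j}\,Y_j'\pi_j=(I-\Pi)H\theta+g-\sum_{j\in J}\sqrt{p_j}\,g_j'\pi_j .
$$

Since $\Pi$ is block lower triangular, both $Z_S-Y_S$ and $Z_{<S}$ are functions of $(Y_{<S},Y'_{\le S})$. The second sum is therefore at most $\sum_S\mathrm{ld}(Z_S\mid Z_{<S})=\mathrm{ld}(Z)$.

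For positive semidefinite $A,A'$, we have $\log\det(I+A+A')\le\operatorname{Tr}A+\log\det(I+A')$. Together with Hadamard's inequality, this gives

$$
\mathrm{ld}(Z)\le\lambda^{-1}\|(I-\Pi)\phi\|_n^2+\sum_{j\in J}\log(1+p_j\|\pi_j\|^2).
$$

**Combining the bounds.** Now take expectations over $\Pi$. The inequality $\log(1+u)\le u/2+1/5$ gives

$$
\mathrm E\sum_{j\in J}\log(1+\sigma_j/p_j)\le N^\to_{\mathcal P}/2+k/5 .
$$

Also, $\mathrm E[\,p_j\|\pi_j\|^2\mid j\in J\,]=\mathrm E\|\pi_j\|^2\le\kappa$. Jensen's inequality gives

$$
\mathrm E\sum_{j\in J}\log(1+p_j\|\pi_j\|^2)\le k\log(1+\kappa).
$$

Substituting into (12), we obtain

$$
N^\to_{\mathcal P}/2\le k\big(6/5+\log(1+\kappa)\big)+\mathcal E/\lambda .
$$

For $\kappa\ge1$, the expression in parentheses is at most $2+\log\kappa$. ∎

**Proof of Proposition 1.** Let $A=\mathrm E\Pi$ and $e=\mathbf 1-A\mathbf 1$. By Jensen's inequality, $\|A\|_{\mathrm{op}}^2\le1+c$ and $\|e\|^2\le\mathcal E_0$.

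Let $u_t$ be the indicator of $\{1,\dots,t\}$, where $t\ge t_0=\lceil4\mathcal E_0/c^2\rceil$. Then $\|e\|\le c\sqrt t/2$. By causality, the first $t$ coordinates of $Au_t$ agree with those of $\mathbf 1-e$, so their squared norm is at least $(1-c)t$. The remaining coordinates of $Au_t$ therefore have squared norm at most $2ct$.

Put $t'=t+\lceil16ct\rceil\le te^{17c}$. If $t'\le m$, let $v=u_{t'}-u_t$. On the window $(t,t']$, the vector $Av$ agrees with $\mathbf 1-e-Au_t$. Hence

$$
\|Av\|\ge\|v\|-c\sqrt t/2-\sqrt{2ct}\ge\|v\|/2 .
$$

On the other hand, $\Pi v=0$ unless $J$ meets the window. The Cauchy–Schwarz inequality gives

$$
\|Av\|^2\le\Pr\big(J\cap(t,t']\ne\emptyset\big)\,(1+c)\|v\|^2 .
$$

So $J$ meets the window with probability at least $1/8$. Starting from $t_0\le5\mathcal E_0/c^2$, there are at least $\lfloor\log(m/t_0)/(17c)\rfloor$ disjoint windows of this kind. ∎

## D Proof of Theorem 4

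The network iterates random contractions whose fixed points can be uncovered only about one digit per evaluation. Put

$$
\alpha=\frac\gamma{4q},\qquad\nu=\Big\lfloor\Big(1-\frac1q\Big)\frac{\log L}{2\log(1/\alpha)}\Big\rfloor,\qquad\Delta=L^{1/(2q)}\le\sqrt L\,\alpha^\nu .
$$

Take $L$ large enough that $\nu\ge1$ and the right side of (8) is at least one. Competitors may be padded with unused nodes, so let $k$ be the largest integer satisfying (8). Then

$$
(k+r)\frac q{q-1}<\Big(1-\frac1q\Big)r\nu. \tag{13}
$$

### D.1 Construction of the network

For a word $\omega\in\{1,\dots,q\}^\nu$ and $0\le i\le\nu$, define

$$
z_i=\sum_{t=1}^i\omega_t\alpha^t,\qquad I_i=(z_i-\alpha^i/2,\;z_i+\alpha^i/2).
$$

These intervals have three properties:

- $I_{i+1}$ lies in the middle half of $I_i$, because $(q+\frac12)\alpha\le\frac14$.
- $z_i\notin I_{i+1}$.
- Given the first $i$ digits, the $q$ possible intervals $I_{i+1}$ are disjoint.

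In particular, distinct words have values of $z_\nu$ at least $\alpha^\nu$ apart.

Let $\chi$ equal $1$ on $[-\frac14,\frac14]$, vanish outside $(-\frac12,\frac12)$, and interpolate linearly in between. Set

$$
g_\omega(z)=\sum_{i=0}^{\nu-1}\omega_{i+1}\alpha^{i+1}\chi\Big(\frac{z-z_i}{\alpha^i}\Big).
$$

The summands have nonzero slope on disjoint sets, and each slope is at most $4q\alpha=\gamma$ in absolute value. Thus $g_\omega$ is $\gamma$-Lipschitz. It vanishes outside $I_0$, and $g_\omega(z_i)=z_{\min(i+1,\nu)}$.

Draw independent uniform words $\omega^1,\dots,\omega^{nr}$, and define the 1-Lipschitz activation

$$
\eta(t)=\gamma^{-1}\sum_{a=1}^{nr}g_{\omega^a}(t-a).
$$

Choose $n$ inputs in $\mathbb R^r$ whose $nr$ coordinates enumerate $1,\dots,nr$. The network is

$$
\phi^{(1)}=\eta(x),\qquad\phi^{(\ell)}=\eta(x+\gamma\phi^{(\ell-1)}),\qquad f=L^{-1/2}\sum_{\ell=1}^L\phi^{(\ell)} .
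$$

It has $\|W\|_{\mathrm{op}}=\gamma$ and $\|V\|_{\mathrm{op}}=1$.

**The spectrum.** At an input coordinate equal to $a$, layer $\ell$ takes the value $z_{\min(\ell,\nu)}(\omega^a)/\gamma$. This value lies in $(0,\frac12]$ and is within $\alpha^\ell/2$ of $z_\nu(\omega^a)/\gamma$. So $\phi(x)$ has squared distance at most $r$ from the $r$-dimensional space of vectors that are constant across layers. Hence $\sum_{j>r}\mu_j\le r$ and $\operatorname{Tr}\Sigma\le rL/4$. For every choice of words, it follows that

$$
N(1)\le2r,\qquad\Gamma(1)\le r\log(1+L/4)+r\le r\log(eL).
$$

**The output.** The corresponding output coordinate is a number $F(\omega^a)$ within $\frac12$ of $\sqrt L\,z_\nu(\omega^a)/\gamma$. Distinct words therefore have values of $F$ at least $2\Delta-1\ge\Delta$ apart.

Say that $f'$ *solves* $a$ if its corresponding output coordinate is at distance less than $\Delta/2$ from $F(\omega^a)$. If at least $nr/q$ indices are unsolved, then $\|f-f'\|_n^2\ge r\Delta^2/(4q)$, which is the claimed bound. It remains to find words for which this happens for every $f'$.

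### D.2 A fixed competitor

Fix the parameters of $f'$ before drawing the words. Evaluating $f'$ on all inputs takes $nk$ successive queries to $\eta$. We reveal the digits only as they are needed.

Consider a query at $a+z$ with $a\in\{1,\dots,nr\}$ and $|z|<\frac12$. All other queries return zero. Let $i$ be the number of revealed digits of $\omega^a$. While $i<\nu$ and $z\in I_i$, reveal the next digit and increase $i$. When this loop stops, the revealed digits determine $g_{\omega^a}(z)$, since the intervals are nested.

Every query point is a function of previously revealed digits, so the unrevealed digits remain independent and uniform. After each new digit, the loop continues with conditional probability at most $1/q$. Given the past, the number of digits revealed by one query is thus stochastically dominated by a geometric variable of mean $q/(q-1)$.

After evaluating $f'$, make at most one more query for each $a$. If the output is at distance less than $\Delta/2$ from some $F(\hat\omega)$, then $\hat\omega$ is unique, and we query $a+z_\nu(\hat\omega)$. If $a$ is solved, all $\nu$ digits of $\omega^a$ are known after this query.

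Solving at least $(1-1/q)nr$ indices therefore requires at most $n(k+r)$ queries to reveal at least $(1-1/q)nr\nu$ digits. By (13) and the Chernoff bound for geometric variables, this has probability at most $e^{-c_0n}$. The constant $c_0>0$ depends neither on $n$ nor on the parameters of $f'$.

### D.3 All competitors

In this step, implied constants may depend on $q,\nu,r,k$, but not on $n$. The competitors have $O(1)$ real parameters.

Over all choices of words, the breakpoints of $\eta$ lie in one deterministic set $\mathcal B$ of size $O(n)$. Likewise, its affine pieces lie in one deterministic set $\mathcal A$ of size $O(n)$.

Fix an input and assign an element of $\mathcal A$ to each of the $k$ nodes, to be used in place of $\eta$. All preactivations and outputs then become polynomials of degree at most $k+1$ in the parameters. Over all inputs and assignments, collect the polynomials

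$$
\text{preactivation}-t\quad(t\in\mathcal B),\qquad \text{output}-F(\omega)\pm\Delta/2\quad(\omega\in\{1,\dots,q\}^\nu).
$$

This family is deterministic and has $n^{O(1)}$ members.

By Warren's theorem, in the form given by Goldberg and Jerrum [1995], $Q\ge P$ polynomials of degree at most $\delta$ in $P$ variables have at most $(8e\delta Q/P)^P$ sign patterns in $\{-,0,+\}^Q$. So our family has $n^{O(1)}$ sign patterns. Choose one parameter vector for each.

Take two parameter vectors with the same pattern. For every choice of words and every input, induction on the nodes shows that they use the same affine pieces of $\eta$. They therefore solve the same indices.

By D.2 and a union bound over the representatives, the probability that some competitor solves at least $(1-1/q)nr$ indices is at most $n^{O(1)}e^{-c_0n}$. This is less than one for large $n$, so the required words exist. ∎
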